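\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tF}{\tilde F}
\newcommand{\tr}{\tilde r}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Global Convergence of Dropout for Two-Layer ReLU Networks in the Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a wide network with the mean-field scaling, dropout at fixed hyperparameters reduces to an unbiased random masking of the gradient. We show that this masking makes training globally convergent. For two-layer ReLU networks with the squared loss, on every finite training set, at every keep rate $q\in(0,1)$ and from Gaussian initialization of any scale, the infinite-width dropout dynamics with a small, polynomially decaying learning rate converges to the global minimum of the objective, with or without weight decay. We do not assume that the dynamics converges or that it stays bounded. With weight decay and a constant learning rate $\tau$, we obtain a finite-width, finite-time guarantee with optimality gap $O((\tau/q)^{1/3})$. Both statements are false at $q=1$: from an initialization covered by our theorem, gradient descent can stay far from optimal forever, however wide the network. Dropout succeeds because it leaves a reserve of neurons that have never moved, and this reserve destabilizes every suboptimal limit. The proof also uses an elementary descent lemma that holds across the kinks of the ReLU.
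\end{abstract}

\section{Introduction}\label{sec:intro}

Dropout \citep{srivastava} switches off a random subset of the neurons at each training step. Its success is usually attributed to a penalty that it adds to the expected loss, or to the noise that it creates in the predictions. \citet{cmy} showed that neither effect survives in a two-layer network with the mean-field scaling, when the width grows at a fixed learning rate $\tau$ and keep rate $q$. What remains is \emph{random masking} of the gradient (RaM): a neuron skips its update with probability $1-q$, and otherwise takes a gradient step of size $\alpha=\tau/q$. \citet{maass} extended this equivalence to ResNets and asked why RaM should help training at all. Its updates are unbiased, and it leaves the objective unchanged.

We give an answer based on the long-time behavior. In the limit of \citet{cmy}, the distribution of the neurons starts from $\rho_0=\mu_0$ and obeys
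\begin{equation}\label{eq:cmy}
\rho_{k+1}=\underbrace{q\,(\mathrm{Id}-\alpha\nabla V[\rho_k])_\#\rho_k}_{\text{neurons that move}}+\underbrace{(1-q)\rho_k}_{\text{neurons that wait}},
\end{equation}
where $V[\rho]$ is the first variation of the loss. Hence $\rho_k\geq(1-q)^k\mu_0$, so that no direction present at initialization is ever lost.

This is the property that gradient descent (GD) lacks on ReLU networks. The global convergence theorem of \citet{cb18} says that \emph{if} the mean-field gradient flow converges, then its limit is optimal. Its proof needs neurons in all directions at all times, which is ensured by the continuity of the flow. The version of \citet{woj} for the ReLU assumes a regular input distribution, which excludes finite samples, and it too has a convergence hypothesis. More recent work treats other architectures \citep{petit} or the population loss on the sphere \citep{cccf}. On a finite sample the ReLU velocity field is discontinuous, and \citet{bf} proved that the gradient flow can then lose directions and end at a spurious stationary point at every width. Unconditional mean-field guarantees are known for modified algorithms, which inject Gaussian noise \citep{mei,nitanda,chizat22} or keep adding new random neurons \citep{wei}. For dropout, \citet{mianjy} proved convergence in the lazy regime under a margin assumption.

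\paragraph{Contributions.}
We study ordinary dropout on a two-layer ReLU network, with both layers trained at the same rate. Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:main}) holds for every finite training set and every $q\in(0,1)$.
\begin{itemize}
\item With a small decaying learning rate, the objective converges to its global minimum at infinite width. Weight decay is allowed but not required.
\item With weight decay and a small constant learning rate, a network of finite width gets within $O(\alpha^{1/3})$ of the global minimum. For fixed data and $q$, the number of steps is polynomial in $1/\tau$. The width that we require is exponential in the number of steps.
\end{itemize}
The same statements hold for RaM. In Section~\ref{sec:discussion} we show that they fail for $q=1$ (Proposition~\ref{prop:fail}), so the masking is what causes global convergence. We then locate the result in the phase diagram of \citet{cmy}.

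The proof, in Section~\ref{sec:proofs}, has three parts. First, a gradient step across a kink can increase the loss, so we construct a modified objective that decreases up to second-order errors. Projecting iterates on a nearby stratum is a known device for subgradient methods \citep[see][and references therein]{chzhen}, and the difficulty is to control the changes of stratum. We select the stratum by a variational rule that makes the projection almost monotone. This gives a one-step inequality that can be averaged over any number of neurons. Second, we show that the residual settles. With weight decay, we use a quantitative form of the fact that stationary points solve subsampled convex programs \citep{wang}. Without weight decay, the weights may be unbounded and a different argument is needed. Third, near a suboptimal residual, some of the neurons that have waited grow exponentially. Escape by growth is the idea of \citet{cb18}, and our waiting neurons play the role of the neurons added by \citet{wei}.

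\section{Setup}

\paragraph{Two-layer ReLU networks.}
Fix inputs $z_1,\dots,z_m\in\RR^d\setminus\{0\}$ and labels $\bm y\in\RR^m$. Biases are obtained by appending a constant coordinate to the inputs. We write $|\cdot|$ for the Euclidean norm and $Z=(\sum_j|z_j|^2)^{1/2}$. For $w\in\RR^d$, let $A(w)$ be the $m\times d$ matrix with rows $\one\{z_j\cdot w>0\}z_j^\top$. The outputs of a neuron $x=(a,w)\in\RR\times\RR^d$, and their derivative as computed by backpropagation, are
\[
\bm\phi(x)=aA(w)w,\qquad D\bm\phi(x)^\top r=\big(r^\top A(w)w,\ aA(w)^\top r\big)\quad(r\in\RR^m).
\]
For a distribution of neurons $\mu$ with finite second moment and a weight decay $\lambda\geq0$, set
\[
\bm f(\mu)=\int\bm\phi\,d\mu,\quad M(\mu)=\int|x|^2d\mu,\quad \Ll(\mu)=\tfrac12|\bm f(\mu)-\bm y|^2,\quad F(\mu)=\Ll(\mu)+\tfrac\lambda2M(\mu).
\]
The global minimum is $F^*=\inf_\mu F(\mu)$.

\paragraph{GD-dropout.}
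The masks $\eta^i_k$ are independent, equal to $1/q-1$ with probability $q$ (the neuron is \emph{active}) and to $-1$ otherwise. The initial weights $X^1_0,\dots,X^n_0$ are independent samples from $\mu_0$, independent of the masks. With learning rates $\tau_k>0$, the iterates are
\begin{equation}\label{eq:dyn}
X^i_{k+1}=(1-\tau_k\lambda)X^i_k-\tau_k(1+\eta^i_k)D\bm\phi(X^i_k)^\top\hat r_k,\qquad \hat r_k=\frac1n\sum_{i=1}^n(1+\eta^i_k)\bm\phi(X^i_k)-\bm y.
\end{equation}
For $\lambda=0$ this is the algorithm studied by \citet{cmy}. RaM is obtained by removing the masks from $\hat r_k$, and GD by taking $q=1$. We write $\hat\mu^n_k=\frac1n\sum_i\delta_{X^i_k}$, $\alpha_k=\tau_k/q$ and $t_k=\sum_{j<k}\tau_j$.

\begin{assumption}[Initialization]\label{ass:init}
The law $\mu_0$ has a finite fourth moment. For each sign $\pm$ and each nonempty open cone $O\subset\RR^d\setminus\{0\}$, it gives positive mass to $\{(a,w):w\in O,\ 0\leq\pm a\leq|w|\}$.
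\end{assumption}

Examples include Gaussian weights with arbitrary positive variances. They also include Gaussian $w$ with either $a=0$ or $a=\pm|w|$ with a random sign.

\section{Main result: convergence to the global minimum}\label{sec:main}

At infinite width, we follow a single neuron $X_k$ that obeys \eqref{eq:dyn} with $X_0\sim\mu_0$ and $\hat r_k=\bm f(\rho_k)-\bm y$, where $\rho_k=\mathrm{Law}(X_k)$. For $\lambda=0$ and a constant learning rate, this is \eqref{eq:cmy}.

\begin{theorem}[Main theorem]\label{thm:main}
Consider any training set and let Assumption~\ref{ass:init} hold. The following statements hold for dropout and for RaM.
\begin{enumerate}[label=(\alph*)]
\item\label{case:decay} \emph{(Decaying learning rate)} Let $\lambda\geq0$ and $\gamma\in(3/4,1]$. There is $\bar\alpha>0$ such that, for all $q\in(0,1)$ and $0<\tau\leq\bar\alpha q$, the learning rates $\tau_k=\tau(k+1)^{-\gamma}$ give
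\[
\lim_{k\to\infty}F(\rho_k)=F^*.
\]
If moreover $\mu_0$ gives no mass to any hyperplane, then for each $k$ we have $F(\hat\mu^n_k)\to F(\rho_k)$ in probability as $n\to\infty$.
\item\label{case:const} \emph{(Constant learning rate)} Let $\lambda>0$. There are $\bar\alpha,C,N>0$, depending only on the training set, $\lambda$ and $\mu_0$, with the following property. Let $q\in(0,1)$ and $\tau_k=\tau$ with $\alpha=\tau/q\leq\bar\alpha$, and put
\[
\kappa=\frac1\tau\log\frac1{1-q}.
\]
For every width $n$ and every integer $K\geq\kappa^N/\tau$, with probability at least $1-e^{2\kappa\tau K}/(n\tau^2)$,
\[
F(\hat\mu^n_k)\leq F^*+C\alpha^{1/3}\qquad\text{for all }\ \kappa^N/\tau\leq k\leq K.
\]
The same bound holds for $F(\rho_k)$ for all $k\geq\kappa^N/\tau$.
\end{enumerate}
\end{theorem}

The two cases are proved in Sections~\ref{sec:decay} and~\ref{sec:const}. We add three comments.
\begin{enumerate}
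\item If $\lambda=0$ and no two inputs are parallel, then $F^*=0$ for all labels. Indeed, the functions $w\mapsto\max(z_j\cdot w,0)$ have distinct kinks and are therefore linearly independent. If $\lambda>0$, then $F^*$ is the optimal value of least squares penalized by the variation norm, the convex neural network of \citet{bach}.
\item The constants depend on the arrangement of the hyperplanes $z_j^\perp$ and on the labels, and they may be very large. The theorem makes no claim of efficiency in $m$ or $d$.
\item We do not treat a constant learning rate with $\lambda=0$. In that case nothing in our proof compensates the errors made at the kinks.
\end{enumerate}

\section{Qualitative consequences}\label{sec:discussion}

\subsection{Global convergence fails without masking}

The following example adapts the three-point construction of \citet{bf} to discrete steps and weight decay. Take $d=2$ and the six inputs $\pm(1,-\varepsilon)$, $\pm(1,0)$, $\pm(1,\varepsilon)$, with respective labels $2,1,2$ for both signs.

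\begin{proposition}[Failure at $q=1$]\label{prop:fail}
For every small enough $\varepsilon>0$ there is $c>0$ with the following property. Run GD with any learning rates $\tau_k\leq c$, from any distribution $\rho_0$, empirical or not, that is carried by $\{a=0,\ w_1\neq0\}$ and satisfies $M(\rho_0)\leq c$. Suppose that $\lambda=\varepsilon^{3/2}$, or that $\lambda=0$ and $\rho_0$ is invariant under $w_2\mapsto-w_2$. Then $\Ll(\rho_k)\geq2/3$ for all $k$, whereas $F^*\leq4\lambda/\varepsilon$.
\end{proposition}

For instance, take $a=0$ and $w$ uniform on a small circle, which satisfies Assumption~\ref{ass:init}. With $\lambda=0$ and infinite width, the loss of GD stays above $2/3$ and that of dropout tends to $0$. With $\lambda=\varepsilon^{3/2}$, GD fails at every width, and a wide network with dropout reaches $4\sqrt\varepsilon+C\alpha^{1/3}$. For small $\alpha$, GD also fails with learning rate $\alpha$, so the longer steps of active neurons do not explain the difference.

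\begin{proof}
The function $(z^{(1)},z^{(2)})\mapsto|z^{(1)}|+|z^{(2)}|/\varepsilon$ interpolates the data. Realizing it with four neurons such that $a=|w|$ gives $F^*\leq\lambda(2+2/\varepsilon)$.

Put $\xi=A(w)^\top(\bm y-\bm f(\rho_k))$ and $h=\tau_k/(1-\tau_k\lambda)$. Up to the factor $1-\tau_k\lambda$, which does not affect directions, a step maps $(a,w)$ to $(a',w')=(a+h\,\xi\cdot w,\ w+ha\xi)$. We treat the neurons with $w_1>0$, the others being symmetric. Let
\[
\Tt=\{|w_2|\leq|w_1|,\ |w_1|/2\leq a\leq2|w_1|\}.
\]

\emph{Entering $\Tt$.} When $\bm f=0$, we have $\xi=(1,0)+2\sum_\pm\mathrm{sign}(w_1\pm\varepsilon w_2)(1,\pm\varepsilon)$. Hence, as long as $Z|\bm f|\leq\varepsilon$,
\[
\xi_1\geq\tfrac12,\qquad|\xi_2|\leq5\varepsilon,\qquad\xi\cdot w\geq\varepsilon|w|,
\]
and also $\Ll\geq2/3$. Since $M$ grows at most exponentially in $t_k$, this phase lasts beyond any fixed time when $c$ is small. Drop the scalar factors and normalize the initial $|w|$ to $1$. Then $a$, $w_1$ and $|w|$ are nondecreasing, $a\geq\varepsilon t_k$, and $|w_2|\leq1+10\varepsilon w_1$. Each step increases $w_1$ by at least $\tau_ka/2$. So there is $T_0$, depending only on $\varepsilon$, such that $w_1\geq4$ at the first step with $t_k\geq T_0$. A step changes $|w|^2-a^2$ by $O(h^2|x|^2)$, so that $\big||w|^2-a^2\big|\leq2$ at this time if $c$ is small. All neurons are then in $\Tt$.

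\emph{Staying in $\Tt$.} If all neurons are in $\Tt$, each is active on exactly one of the two triples of inputs. The predictions are then affine along each triple, which forces $\Ll\geq2/3$. With $S_i=\int aw_i\one\{w_1>0\}d\rho_k$, we have $|S_2|\leq S_1$ and $\xi=(5-3S_1,\,-2\varepsilon^2S_2)$. We show by induction that the neurons stay in $\Tt$ and that $\xi_1\geq\lambda/10$. Both properties hold at the end of the first phase.

The induction hypothesis gives $S_1\leq5/3$ and $|\xi_2|\leq\xi_1/2$, because either $4\varepsilon^2\leq\lambda/20$ or $S_2=0$ by symmetry. Thus $\xi_1w_1/2\leq\xi\cdot w\leq3\xi_1w_1/2$. For small $h$ we get $|w_2'|\leq w_1'$ and
\begin{align*}
a'-w_1'/2&\geq(a-w_1/2)+h\xi_1(w_1-a)/2\geq0,\\
2w_1'-a'&\geq(2w_1-a)+h\xi_1(2a-3w_1/2)\geq0.
\end{align*}
Moreover $a'w_1'\leq(1+6h\xi_1)aw_1$, so the full step multiplies $S_1$ by at most $1+\tau_k(6\xi_1-\lambda)$. If $\xi_1\leq\lambda/6$, then $\xi_1$ does not decrease. Otherwise its new value is at least $(1-30\tau_k)\xi_1\geq\lambda/10$.
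\end{proof}

\subsection{Position in the phase diagram}

At time $t=\tau k$, the proportion of neurons that have never been active is $e^{-\kappa t}$. The rate $\kappa$ separates the phases of \citet{cmy}. It stays finite in their two jump process phases (for $q<1$), and it diverges in their gradient flow phase. Let $\lambda>0$, and let $\tau$ and $q$ depend on $n$, with $\alpha\leq\bar\alpha$. By Theorem~\ref{thm:main}\ref{case:const}, the gap at step $\lceil\kappa^N/\tau\rceil$ is at most $C\alpha^{1/3}$ with probability tending to one, provided that
\[
\log(n\tau^2)-4\kappa^{N+1}\longrightarrow+\infty.
\]
This holds in the discrete-time jump phase. It holds in the continuous-time jump phase when $n\tau^2\to\infty$. It also holds at the edge of the gradient flow phase: for $q=1/2$ and $\tau=(\log n)^{-1/(N+2)}$, the objective tends to $F^*$ in probability after $o(\log n)$ steps. So dropout can decide the outcome of training even along a scaling with $\alpha\to0$, where \citet{cmy} find no effect on bounded time intervals for smooth features.

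\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofs}

\subsection{Preliminaries}

We treat finite and infinite width together. The bracket $\av{\cdot}$ denotes the average over the $n$ neurons, or the expectation at infinite width. In this section $\rho_k$ is the distribution of the neurons in either case, $M_k=M(\rho_k)$ and $r_k=\bm f(\rho_k)-\bm y$. Fix
\[
\bar M=M(\mu_0)+1,\quad\bar F=\tfrac12(|\bm y|+Z\bar M)^2+\tfrac\lambda2\bar M,\quad R=\sqrt{2\bar F+2}+1,\quad B=ZR+\lambda+1.
\]
Then $F(\mu)\leq\bar F$ whenever $M(\mu)\leq\bar M$. Unless stated otherwise, the constants $C,c>0$ depend only on the training set, $\lambda$, $\mu_0$ and $\gamma$. The threshold $\bar\alpha$ is chosen last.

For $r\in\RR^m$, define
\[
U_r(x)=r\cdot\bm\phi(x)+\tfrac\lambda2|x|^2,\qquad G_r(x)=D\bm\phi(x)^\top r+\lambda x,\qquad H(r)=\max_{|w|=1}|r^\top A(w)w|.
\]
We have $|G_r(x)|\leq B|x|$ when $|r|\leq R$, and $|\bm\phi(x)-\bm\phi(x')|\leq C(|x|+|x'|)|x-x'|$. If $H(r)\leq\lambda$, then $U_r\geq0$. Together with $\frac12|\bm f-\bm y|^2\geq r\cdot(\bm f-\bm y)-\frac12|r|^2$, this gives the duality bound
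\begin{equation}\label{eq:dual}
H(r)\leq\lambda\quad\Longrightarrow\quad F^*\geq-r\cdot\bm y-\tfrac12|r|^2.
\end{equation}

\subsubsection{A descent lemma across the kinks}

A \emph{flat} is an intersection of some of the hyperplanes $z_j^\perp$, including $\RR^d$ itself. Let $P_L$ be the orthogonal projection onto the flat $L$, and write $P_Lx=(a,P_Lw)$. Let $\Lambda$ be the maximum of $|z_j|/|P_Lz_j|$ over the pairs $(j,L)$ with $P_Lz_j\neq0$. Define
\[
b_0=0,\qquad b_{i+1}=b_i+\Lambda^2(\sqrt{b_i}+2)^2,\qquad b_L=b_{\mathrm{codim}\,L}.
\]
Given a scale $s>0$, let $L(x)$ be the flat that minimizes
\begin{equation}\label{eq:rule}
|x-P_Lx|^2-s^2b_L|x|^2,
\end{equation}
with ties broken by a fixed order. It is unchanged when $x$ is multiplied by a positive scalar. Set
\[
\pi x=P_{L(x)}x=(a,v),\qquad\tilde A(x)=A(w)P_{L(x)}.
\]
The matrix $\tilde A(x)$ belongs to the finite set $\Aa=\{A(w)P_L:w\in\RR^d,\ L\text{ a flat}\}$.

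\begin{lemma}\label{lem:snap}
Let $x\neq0$ and $L=L(x)$. Then $|x-\pi x|\leq Cs|x|$ and $\bm\phi(\pi x)=a\tilde A(x)v$. Moreover, $A(\bar w)P_L=\tilde A(x)$ whenever $|\bar w-w|<2s|x|$.
\end{lemma}

\begin{proof}
Comparing $L$ with $\RR^d$ in \eqref{eq:rule} gives $|w-v|\leq\sqrt{b_L}\,s|x|$. If $P_Lz_j=0$, the $j$-th row of $A(\bar w)P_L$ vanishes for every $\bar w$. Otherwise $L'=L\cap z_j^\perp$ has codimension one more than $L$, and
\[
|x-P_{L'}x|^2=|x-P_Lx|^2+(z_j\cdot v)^2/|P_Lz_j|^2.
\]
Comparing $L$ with $L'$ gives $|z_j\cdot v|\geq(\sqrt{b_L}+2)s|x||z_j|$. Hence $z_j\cdot\bar w$ and $z_j\cdot w$ have the same sign as $z_j\cdot v$. Therefore $A(\bar w)P_L=A(w)P_L=A(v)P_L$.
\end{proof}

Define the \emph{reduced gradient}
\[
g_r(x)=\big(r^\top\tilde A(x)v+\lambda a,\ a\tilde A(x)^\top r+\lambda v\big).
\]

\begin{lemma}[Descent lemma]\label{lem:descent}
Let $|r|\leq R$, $0<Bh\leq s\leq1/4$ and $x'=x-hG_r(x)$. Then
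\[
U_r(\pi x')\leq U_r(\pi x)-\frac h2\big(|g_r(x)|^2+|g_r(x')|^2\big)+Cs^2|x|^2.
\]
\end{lemma}

\begin{proof}
Assume $x\neq0$, and write $G=G_r(x)$, $L=L(x)$ and $L'=L(x')$. Since $|x-x'|\leq s|x|<2s|x'|$, Lemma~\ref{lem:snap} gives $A(w)P_{L'}=\tilde A(x')$. So $U_r$ agrees at both $\pi x$ and $\pi x'$ with the quadratic form
\[
(\bar a,\bar w)\mapsto\bar a\,r^\top A(w)\bar w+\tfrac\lambda2(\bar a^2+|\bar w|^2),
\]
whose gradient at $x$ is $G$. Both points are within $Cs|x|$ of $x$, and hence
\begin{equation}\label{eq:taylor}
U_r(\pi x')-U_r(\pi x)\leq G\cdot(\pi x'-\pi x)+Cs^2|x|^2.
\end{equation}
For the same reasons, $|P_LG-g_r(x)|+|P_{L'}G-g_r(x')|\leq Cs|x|$.

Minimizing \eqref{eq:rule} amounts to maximizing $|P_Lx|^2+s^2b_L|x|^2$. Add the optimality of $L$ against $L'$ at $x$ to that of $L'$ against $L$ at $x'$:
\[
\big(|P_{L'}x'|^2-|P_{L'}x|^2\big)-\big(|P_Lx'|^2-|P_Lx|^2\big)\geq s^2(b_L-b_{L'})(|x'|^2-|x|^2)\geq-Cs^2h|x|^2.
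\]
The first bracket equals $-2hG\cdot\pi x'-h^2|P_{L'}G|^2$, and the second equals $-2hG\cdot\pi x+h^2|P_LG|^2$. Thus
\[
G\cdot(\pi x'-\pi x)\leq-\frac h2\big(|P_LG|^2+|P_{L'}G|^2\big)+Cs^2|x|^2.
\]
Insert this in \eqref{eq:taylor}. Replacing the projected gradients by the reduced ones costs $Chs|x|^2\leq Cs^2|x|^2$.
\end{proof}

We now average over the neurons. Put
\begin{gather*}
\tF_k=F(\pi_\#\rho_k),\qquad\tr_k=\bm f(\pi_\#\rho_k)-\bm y,\\
\Gamma_k=\av{|g_{\tr_k}(X_k)|^2},\qquad\Gamma'_k=\av{(1+\eta_k)|g_{\tr_k}(X_{k+1})|^2}.
\end{gather*}
Note that $|\tr_k-r_k|\leq CsM_k$. We call step $k$ \emph{regular} if
\[
|\av{\eta_k\psi(X_k)}|\leq\alpha_k\qquad\text{for }\psi\in\big\{\bm\phi,\ |\cdot|^2,\ U_{\tr_k}\circ\pi,\ |g_{\tr_k}|^2\big\}.
\]
This implies $|\hat r_k-r_k|\leq\alpha_k$. At infinite width every step is regular.

\begin{lemma}[Energy inequality]\label{lem:energy}
Suppose that step $k$ is regular, that $|\hat r_k|,|\tr_k|\leq R$, and that $B\alpha_k\leq s\leq2B\alpha_k\leq1/4$. Using this scale $s$ at both times $k$ and $k+1$, we have
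\begin{gather}
\tF_{k+1}\leq\tF_k-\frac{\tau_k}2(\Gamma_k+\Gamma'_k)+C\tau_k\alpha_k(1+M_k)^2,\label{eq:energy}\\
|r_{k+1}-r_k|+|\tr_{k+1}-\tr_k|\leq C\tau_k(1+M_k).\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}
Omit the index $k$, and let $x$ and $x_+$ be the positions of a neuron before and after the step. Then $x_+=(1+\tau\lambda\eta)x'$, where $x'=x$ if the neuron is inactive, and
\[
x'=x-hG_{\hat r}(x),\qquad h=\frac{\alpha}{1+\tau\lambda\eta}\in[\alpha-\lambda\alpha^2,\alpha]
\]
if it is active. The quantity $\tau(1+\eta)$ equals $\alpha$ for active neurons and $0$ for the others. By homogeneity and Lemma~\ref{lem:snap}, both $|x_+-x|$ and $|\pi x_+-\pi x|$ are at most $C\tau(2+\eta)|x|$. Averaging gives \eqref{eq:speed}.

Apply Lemma~\ref{lem:descent} to each active neuron with $r=\hat r$. Replacing $\hat r$ by $\tr$ in the result costs $C\alpha|\hat r-\tr||x|^2\leq C\alpha^2(1+M)|x|^2$. Replacing $h$ by $\alpha$ and $g_{\tr}(x')$ by $g_{\tr}(x_+)$ costs $C\alpha^2|x|^2$. Since $U_{\tr}(\pi x_+)=(1+\tau\lambda\eta)^2U_{\tr}(\pi x')$, every neuron satisfies
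\begin{align*}
U_{\tr}(\pi x_+)-U_{\tr}(\pi x)\leq{}&2\tau\lambda\eta\,U_{\tr}(\pi x)-\frac\tau2(1+\eta)\big(|g_{\tr}(x)|^2+|g_{\tr}(x_+)|^2\big)\\
&+C\tau\alpha(1+M)(2+\eta)|x|^2.
\end{align*}
Now \eqref{eq:energy} follows from regularity, \eqref{eq:speed} and the identity
\[
\tF_{k+1}-\tF_k=\av{U_{\tr}(\pi X_{k+1})-U_{\tr}(\pi X_k)}+\tfrac12|\tr_{k+1}-\tr_k|^2.\qedhere
\]
\end{proof}

\subsubsection{Almost stationary points when $\lambda>0$}

For $S\subset\Aa$, consider the convex problem
\begin{equation}\label{eq:lasso}
F_S=\min_{(u_A)\in(\RR^d)^S}\ \frac12\Big|\sum_{A\in S}Au_A-\bm y\Big|^2+\lambda\sum_{A\in S}|u_A|.
\end{equation}
Fix a minimizer $u^S$ and its residual $r_S=\sum_{A\in S}Au^S_A-\bm y$. Optimality along the ray through $u^S$ gives $F_S=-r_S\cdot\bm y-\frac12|r_S|^2$. By \eqref{eq:dual},
\begin{equation}\label{eq:infeasible}
F_S>F^*\quad\Longrightarrow\quad H(r_S)>\lambda.
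\end{equation}

\begin{lemma}\label{lem:stat}
Let $0<\theta<\min(\lambda,1)$. If $\tF_k\leq\bar F+1$ and $\Gamma_k\leq\theta^3$, then some $S\subset\Aa$ satisfies $|\tF_k-F_S|+|\tr_k-r_S|^2\leq C\theta$.
\end{lemma}

\begin{proof}
Omit the index $k$. For $A\in\Aa$, let
\[
m_A=\av{|\pi X|^2\one\{\tilde A(X)=A\}},\qquad u_A=\av{av\,\one\{\tilde A(X)=A\}},\qquad\xi_A=A^\top\tr.
\]
Then $\tr+\bm y=\sum_AAu_A$, $|u_A|\leq m_A/2$ and $\sum_Am_A\leq C$. Take $S=\{A:m_A\geq\theta\}$. Using $(u_A)_{A\in S}$ in \eqref{eq:lasso} gives $F_S\leq\tF+C\theta$.

Where $\tilde A(x)=A$, the vector $g_{\tr}(x)$ is the image of $\pi x$ under a symmetric matrix with eigenvalues in $\{\lambda,\lambda\pm|\xi_A|\}$. Thus $m_A\min(\lambda,||\xi_A|-\lambda|)^2\leq\theta^3$, so that $|\xi_A|\leq\lambda+\theta$ for $A\in S$. Also $2U_{\tr}(\pi x)=g_{\tr}(x)\cdot\pi x$, so that $|\av{U_{\tr}(\pi X)}|\leq C\theta$. Expanding $\frac12|r_S|^2$ around $\tr$, we obtain
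\begin{align*}
F_S&=\tF+\tfrac12|r_S-\tr|^2+\sum_{A\in S}\big(\xi_A\cdot u^S_A+\lambda|u^S_A|\big)-\av{U_{\tr}(\pi X)}\\
&\geq\tF+\tfrac12|r_S-\tr|^2-C\theta.
\end{align*}
The two bounds on $F_S$ prove the claim.
\end{proof}

\subsubsection{Growth of the neurons that have waited}

\begin{lemma}[Invariant cone]\label{lem:cone}
Let $H(r^*)>\lambda$. There are $\delta,\alpha_*>0$, a number $H'>\lambda$, a cone $\Cc$ with $\mu_0(\Cc)>0$, and a linear form $\ell$ with $0<\ell(x)\leq2|x|$ on $\Cc$, all depending on $r^*$, with the following property. If $X_k\in\Cc$, $|\hat r_k-r^*|\leq\delta$ and $\alpha_k\leq\alpha_*$, then $X_{k+1}\in\Cc$ and
\[
\ell(X_{k+1})\geq\big(1-\tau_k\lambda+\tau_k(1+\eta_k)H'\big)\ell(X_k).
\]
\end{lemma}

\begin{proof}
The update is equivariant under $(a,r)\mapsto(-a,-r)$. We may therefore assume that $H:=H(r^*)=-r^{*\top}A(e)e$ for a unit vector $e$. Write $w=pe+u$ with $u\perp e$, and set
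\[
\Cc=\{p>0,\ |u|\leq\beta p,\ 0\leq a\leq2p\},\qquad\ell(x)=a+p,\qquad H'=(H+\lambda)/2.
\]
Let $B_*=Z(|r^*|+1)$. We choose $\beta\in(0,1)$ so small that $B_*\beta\leq(H-\lambda)/4$ and that, on $\Cc$, $z_j\cdot w$ has the sign of $z_j\cdot e$ whenever the latter is nonzero. We then choose $\delta\leq1$ such that $\iota:=Z\delta\leq\min\{(H-\lambda)/4,\ \beta^2H/16\}$. Assumption~\ref{ass:init} gives $\mu_0(\Cc)>0$.

An inactive neuron is only multiplied by $1-\tau_k\lambda$. Up to the same factor, an active neuron moves to $(a',w')=(a+h\,\xi\cdot w,\ w+ha\xi)$, where $\xi=-A(w)^\top\hat r_k$ and $h=\alpha_k/(1-\tau_k\lambda)$. The choice of $\beta$ gives $A(w)e=A(e)e$, hence $|\xi\cdot e-H|\leq\iota$. Since $|\xi\cdot u|\leq B_*\beta p$,
\[
H'p\leq\xi\cdot w\leq2p\,\xi\cdot e.
\]
It follows that $a'\geq0$, $p'\geq p$ and $a'+p'\geq(1+hH')(a+p)$, which is the claimed growth. It also follows that $a'-2p'\leq(a-2p)+2h(\xi\cdot e)(p-a)\leq0$ for small $h$.

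It remains to bound $u'$. By the definition of $H$, we have $\xi\cdot w\leq(H+\iota)|w|$, and so
\[
\xi\cdot u\leq H(|w|-p)+\iota(|w|+p)\leq(\beta^2H/2+3\iota)p.
\]
Once $2hB_*^2\leq\beta^2H/2$, this yields
\[
|u'|^2\leq\beta^2p^2+hap\,(\beta^2H+6\iota+2hB_*^2)\leq\beta^2\big(p^2+2hap(H-\iota)\big)\leq\beta^2p'^2.\qedhere
\]
\end{proof}

A neuron that starts in $\Cc$ and is inactive until step $k$ is still in $\Cc$ at that step, whatever the residuals have been. For $k\leq l$, define
\[
W_{k,l}=\ell(X_0)\,\one\{X_0\in\Cc,\ \eta_0=\dots=\eta_{k-1}=-1\}\prod_{j<l}\big(1-\tau_j\lambda+\tau_j(1+\eta_j)H'\big).
\]
If $|\hat r_j-r^*|\leq\delta$ and $\alpha_j\leq\alpha_*$ for $k\leq j<l$, then Lemma~\ref{lem:cone} gives $W_{k,l}\leq2|X_l|$, and hence
\begin{equation}\label{eq:reserve}
\av{W_{k,l}}\leq2\sqrt{M_l}.
\end{equation}
On the other hand, $W_{k,l}$ depends only on the initial weights and the masks of one neuron. With $c_*=\E[\ell(X_0)\one\{X_0\in\Cc\}]>0$, we have
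\begin{equation}\label{eq:meanW}
\E W_{k,l}=c_*(1-q)^k\prod_{j<k}(1-\tau_j\lambda)\prod_{k\leq j<l}\big(1+\tau_j(H'-\lambda)\big).
\end{equation}
The hypothesis $q<1$ enters the proof through the factor $(1-q)^k$.

\subsection{Case~\ref{case:decay}: decaying learning rate}\label{sec:decay}

In Steps 1 to 4 the width is infinite. Write $\alpha=\tau/q$. At step $k$ we use the scale $s_k=B2^{\lceil\log_2\alpha_k\rceil}$ to define $\tF_k$, $\tr_k$, $\Gamma_k$ and $\Gamma_k'$.

\paragraph{Step 1: A priori bounds.}
We show by induction that $\tF_k\leq\bar F+1$ and $|r_k|\leq R$. Suppose that this holds up to time $k$. Expanding \eqref{eq:dyn} and using $-4(\bm f-\bm y)\cdot\bm f\leq|\bm y|^2$ gives
\[
M_{j+1}\leq(1+B^2\tau_j\alpha_j)M_j+\tau_j|\bm y|^2\qquad(j\leq k).
\]
Therefore
\begin{equation}\label{eq:mass}
M_{k+1}\leq C(1+t_{k+1})\leq C(k+1)^{1-\gamma}\log(k+2).
\end{equation}
Since $\gamma>3/4$, the error terms in \eqref{eq:energy} add up to at most $C\alpha^2$. A change of scale at time $k+1$ modifies $\tr_{k+1}$ and $\tF_{k+1}$ by at most $Cs_kM_{k+1}\leq C\sqrt{\alpha s_k}$. The scale is at least halved at each change, so these modifications add up to at most $C\alpha$. For small $\bar\alpha$ we get $\tF_{k+1}\leq\bar F+1$ and $|r_{k+1}-\tr_{k+1}|\leq1$, which closes the induction.

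As all the errors are summable,
\begin{equation}\label{eq:summable}
\tF_k\text{ converges to a limit }F_\infty,\qquad\sum_k\tau_k(\Gamma_k+\Gamma'_k)<\infty.
\end{equation}
Moreover $\alpha_k(1+M_k+M_{k+1})\to0$. Hence $r_k-\tr_k\to0$, $\tr_{k+1}-\tr_k\to0$ and $F(\rho_k)\to F_\infty$. Since $\sum_k\tau_k=\infty$, there is a subsequence along which $\Gamma_k\to0$ and $\tr_k$ converges to some $r^*$. In Steps 2 and 3 we prove that
\begin{equation}\label{eq:limit}
r_k\to r^*\qquad\text{and}\qquad F_\infty=-r^*\cdot\bm y-\tfrac12|r^*|^2.
\end{equation}
In the rest of this case, constants may depend on $r^*$.

\paragraph{Step 2: Convergence of the residual when $\lambda>0$.}
By Lemma~\ref{lem:stat}, $(r^*,F_\infty)=(r_S,F_S)$ for some $S$, which gives the second part of \eqref{eq:limit}. For small $\epsilon>0$, the shell $\{\epsilon\leq|r-r^*|\leq2\epsilon\}$ contains none of the finitely many points $r_{S'}$. By the same lemma, $\Gamma_k\geq c(\epsilon)>0$ whenever $k$ is large and $r_k$ lies in the shell. The moments $M_k$ are bounded because $\lambda>0$. By \eqref{eq:speed}, each late crossing of the shell then adds a fixed positive amount to $\sum_k\tau_k\Gamma_k$. So there are finitely many crossings, and $r_k\to r^*$.

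\paragraph{Step 3: Convergence of the residual when $\lambda=0$.}
Now $M_k$ may diverge, and $r_k$ could cross a shell in a very short time. We follow instead the scalar
\[
\zeta_k=r^*\cdot(\tr_k+\bm y)=\av{r^*\cdot\bm\phi(\pi X_k)}.
\]
We use the imbalance $I(x)=\big||w|^2-a^2\big|$, which is conserved by the gradient flow \citep{du}. An active step changes it by at most $B^2\alpha_k^2|x|^2$, because the first-order terms cancel. By \eqref{eq:mass}, both $\av{I(X_k)}$ and $\av{(1+\eta_k)I(X_{k+1})}$ are bounded.

Call $x$ \emph{visible} if $\tilde A(x)^\top r^*\neq0$. Only visible neurons contribute to $\zeta_k$. As $\Aa$ is finite, there is $\delta_0>0$ such that, if $|\tr_k-r^*|\leq\delta_0$, then $|\tilde A(x)^\top\tr_k|\geq c$ for every visible $x$. For such $k$ and $x$,
\[
a^2\leq C|g_{\tr_k}(x)|^2,\qquad|x|^2\leq C|g_{\tr_k}(x)|^2+I(x).
\]
Consequently, whenever $|\tr_k-r^*|\leq\delta_0$,
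\begin{equation}\label{eq:zeta}
|\zeta_k|\leq C\sqrt{\Gamma_k(1+\Gamma_k)},\qquad|\zeta_{k+1}-\zeta_k|\leq C\tau_k(1+\Gamma_k+\Gamma'_k)+e_k,
\end{equation}
where the summable sequence $e_k$ accounts for the changes of scale. The first bound follows from the Cauchy--Schwarz inequality. For the second, a neuron contributes to the increment only if it is active, and visible before or after the step. Its contribution is then at most $C\alpha_k\min(|X_k|^2,|X_{k+1}|^2)$.

Along the subsequence, the first bound gives $\zeta_k\to0$. Thus $r^*\cdot(r^*+\bm y)=0$. Since $F_\infty=\frac12|r^*|^2$, this proves the second part of \eqref{eq:limit}. It also gives, for every $k$,
\begin{equation}\label{eq:pyth}
|\tr_k-r^*|^2=2(\tF_k-F_\infty)-2\zeta_k.
\end{equation}
Fix $0<\epsilon<\delta_0^2/5$. If $|\tr_k-r^*|\leq\delta_0$ and $|\zeta_k|\geq\epsilon$, then \eqref{eq:zeta} gives $\Gamma_k\geq c(\epsilon)$, and hence
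\[
|\zeta_{k+1}-\zeta_k|\leq C(\epsilon)\tau_k(\Gamma_k+\Gamma'_k)+e_k.
\]
The right-hand side is summable by \eqref{eq:summable}. Choose $k_0$ in the subsequence so large that its sum over $k\geq k_0$ is at most $\epsilon/2$, that $|\zeta_{k_0}|<\epsilon$, and that $|\zeta_{k+1}-\zeta_k|$ and $|\tF_k-F_\infty|$ are at most $\epsilon/2$ for $k\geq k_0$. Suppose that $|\tr_j-r^*|\leq\delta_0$ for $k_0\leq j<k$. Summing the increments since the last time that $|\zeta_j|<\epsilon$ gives $|\zeta_k|\leq2\epsilon$. Then \eqref{eq:pyth} gives $|\tr_k-r^*|^2\leq5\epsilon<\delta_0^2$. By induction this holds for all $k\geq k_0$. As $\epsilon$ is arbitrary, $r_k\to r^*$.

\paragraph{Step 4: Optimality of the limit.}
Suppose that $H(r^*)>\lambda$. By \eqref{eq:limit} and $\alpha_j\to0$, there is $k$ such that \eqref{eq:reserve} holds for all $l\geq k$. By \eqref{eq:meanW}, $M_l$ then grows exponentially in $t_l$, which contradicts \eqref{eq:mass}. Hence $H(r^*)\leq\lambda$. Now \eqref{eq:dual} and \eqref{eq:limit} give $F_\infty\leq F^*$, so that $F(\rho_k)\to F^*$.

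\paragraph{Step 5: The large-width limit.}
The limit theorem of \citet{cmy} assumes bounded smooth features, so we adapt their coupling. Let $Y^i_k$ follow the infinite-width dynamics, with residuals $r_k$, and with the same initial weights and masks as $X^i_k$. Since $B\alpha_j<1$, the vector $Y^1_k$ is the image of $X^1_0$ under one of finitely many deterministic invertible linear maps. If $\mu_0$ gives no mass to hyperplanes, $Y^1_k$ almost surely avoids the kinks, so the update map is continuous at $(Y^1_k,r_k)$.

Assume by induction that $\hat r_j\to r_j$ in probability for all $j<k$. Then $X^1_k\to Y^1_k$ in probability. On the event $\{\max_{j<k}|\hat r_j|\leq R+1\}$, whose probability tends to one, we have $|X^1_k|+|Y^1_k|\leq C^{k+1}|X^1_0|$. Dominated convergence and exchangeability give $\frac1n\sum_i|X^i_k-Y^i_k|^2\to0$ in probability. The law of large numbers for the independent pairs $(Y^i_k,\eta^i_k)$ now shows that $\hat r_k\to r_k$ and $F(\hat\mu^n_k)\to F(\rho_k)$ in probability. \qed

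\subsection{Case~\ref{case:const}: constant learning rate}\label{sec:const}

Take $s=B\alpha$, and note that $\kappa\geq1/\alpha$ is large. Apply Lemma~\ref{lem:cone} to each of the finitely many $r_S$ with $F_S>F^*$, which \eqref{eq:infeasible} allows. We take $\bar\alpha$ below the resulting thresholds $\alpha_*$. Let $\Omega$ be the event on which
\begin{enumerate}[label=(\roman*)]
\item $M_0\leq\bar M$;
\item every step $k<K$ is regular;
\item $\av{W_{k,l}}\geq\frac12\E W_{k,l}$ for all $k\leq l\leq K$ and for each of these $r_S$.
\end{enumerate}
At infinite width these conditions hold for every $K$. We argue deterministically on $\Omega$, and then estimate its probability.

\paragraph{Step 1: The objective is almost monotone.}
This step uses only (i) and (ii). Let $\Vv=\{F_S:S\subset\Aa\}\cup\{F^*\}$, and let $\Delta\in(0,1]$ be a lower bound on the gaps between its distinct elements. As long as $\tF_k\leq\bar F+1$, we have $M_k\leq C$ and $|\hat r_k|\leq R$. Lemma~\ref{lem:energy} then gives $\tF_{k+1}\leq\tF_k-\tau\Gamma_k/2+C_1\tau\alpha$. Combining this with Lemma~\ref{lem:stat}, we find $\epsilon=C_2\alpha^{1/3}$ such that
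\begin{equation}\label{eq:dichotomy}
\begin{aligned}
\Gamma_k\geq4C_1\alpha&\ \Longrightarrow\ \tF_{k+1}\leq\tF_k-\tau\Gamma_k/4,\\
\Gamma_k<4C_1\alpha&\ \Longrightarrow\ \mathrm{dist}(\tF_k,\Vv)\leq\epsilon\ \text{ and }\ \tF_{k+1}\leq\tF_k+\epsilon.
\end{aligned}
\end{equation}
We may assume that $\epsilon\leq\Delta/10$. Call a number a \emph{barrier} if it lies outside $\bigcup_{\nu\in\Vv}[\nu-\epsilon,\nu+2\epsilon)$. By \eqref{eq:dichotomy}, if $\tF_k$ is at most a barrier, then so is $\tF_{k+1}$. Every closed interval of length $3\epsilon$ contains a barrier. Since $\tF_0\leq\bar F$, the bound $\tF_k\leq\bar F+1$ persists, and
\begin{equation}\label{eq:mono}
\tF_l\leq\tF_k+3\epsilon\qquad\text{for }k\leq l\leq K.
\end{equation}

\paragraph{Step 2: Leaving the suboptimal plateaus.}
We claim that there are $C_3,c_3>0$ with the following property. If $\tF_k>F^*+\Delta/2$ and $C_3\kappa(1+\tau k)\leq\tau K$, then some $l\geq k$ satisfies
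\begin{equation}\label{eq:round}
1+\tau l\leq C_3\kappa(1+\tau k),\qquad\tF_l\leq\tF_k-c_3.
\end{equation}
Choose $\delta>0$ below the radii given by Lemma~\ref{lem:cone} and below the distances between distinct points $r_S$. By Lemma~\ref{lem:stat} and $|r_j-\tr_j|\leq C\alpha$, there is a constant $c_4>0$ such that
\begin{equation}\label{eq:near}
\Gamma_j<c_4\quad\Longrightarrow\quad|r_j-r_S|\leq\delta/4\ \text{ and }\ |\tF_j-F_S|\leq\Delta/4\ \text{ for some }S.
\end{equation}
We may assume that $4C_1\alpha\leq c_4$. By \eqref{eq:dichotomy} and $\tF\geq0$, there is $j\geq k$ with $\tau(j-k)\leq C$ and $\Gamma_j<c_4$. Let $S$ be given by \eqref{eq:near}. If $F_S\leq F^*$, then $\tF_j\leq\tF_k-\Delta/4$, and we take $l=j$.

Suppose that $F_S>F^*$. If $|r_i-r_S|\leq\delta/2$ for all $j\leq i<l$, then \eqref{eq:reserve}, \eqref{eq:meanW} and (iii) give
\[
C\geq2\sqrt{M_l}\geq c\exp\big(-(\kappa+2\lambda)\tau j+c\tau(l-j)\big).
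\]
So there is a first index $l>j$ with $|r_l-r_S|>\delta/2$, and it satisfies the time bound in \eqref{eq:round} when $C_3$ is large enough. By \eqref{eq:speed}, at least $c/\tau$ consecutive steps $i>j$ immediately before $l$ satisfy $\delta/4<|r_i-r_S|\leq\delta/2$. At these steps $r_i$ is farther than $\delta/4$ from every $r_{S'}$, and hence $\Gamma_i\geq c_4$ by \eqref{eq:near}. From \eqref{eq:dichotomy} and \eqref{eq:mono} we get $\tF_l\leq\tF_k+3\epsilon-cc_4/4$. This proves \eqref{eq:round} for small $\bar\alpha$.

\paragraph{Step 3: Reaching the global minimum.}
After at most $N_0=\lceil\bar F/c_3\rceil$ applications of \eqref{eq:round}, we have $\tF_k\leq F^*+\Delta/2$ at a time $\tau k\leq(C_3\kappa)^{N_0}$. While $F^*+2\epsilon<\tF_k\leq F^*+\Delta/2$, the first alternative in \eqref{eq:dichotomy} applies, and $\tF_k$ decreases by at least $C_1\tau\alpha$ per step. So $\tF_k$ reaches the barrier $F^*+2\epsilon$ within an additional time $C/\alpha\leq C\kappa$, and never exceeds it again. With $N=N_0+2$ and $\bar\alpha$ small, all this happens before time $\kappa^N\leq\tau K$. Since $|F(\rho_k)-\tF_k|\leq C\alpha$, the claimed bound holds on $\Omega$.

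\paragraph{Step 4: Probability of $\Omega$.}
Let $n$ be finite and $T=\tau K\geq1$. By Chebyshev's inequality, (i) fails with probability at most $C/n$.

Suppose that (i) holds and that the steps before $k$ are regular. By Step 1, we then have $|\tr_k|\leq R$ and
\[
|X^i_k|\leq|X^i_0|\prod_{j<k}\big(1+B\tau(1+\eta^i_j)\big).
\]
The right-hand side has fourth moment at most $Ce^{CT}$. The four functions $\psi$ that define regularity are determined by the past and bounded by $C|x|^2$. Conditionally on the past, $\av{\eta_k\psi(X_k)}$ is therefore centered, with second moment at most $C\av{|X_k|^4}/(nq)$. Summing over the first irregular step, the probability that (i) holds and (ii) fails is at most
\[
\frac{CKe^{CT}}{nq\alpha^2}\leq\frac{C\kappa Te^{CT}}{n\tau^2}.
\]

Finally, $\av{W_{k,l}}$ is an average of $n$ independent copies of $W_{k,l}$, and
\[
\frac{\E W_{k,l}^2}{(\E W_{k,l})^2}\leq C(1-q)^{-k}(1+C\tau\alpha)^{l-k}\leq Ce^{\kappa T}.
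\]
By Chebyshev's inequality and a union bound over $k$, $l$ and $S$, condition (iii) fails with probability at most $CT^2e^{\kappa T}/(n\tau^2)$. When $\kappa\geq1/\bar\alpha$ is large enough, the three bounds add up to at most $e^{2\kappa T}/(n\tau^2)$. \qed

\end{document}
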